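# Zero-Sum Differential Games on the Wasserstein Space with Bounded Continuous Data: Comparison Holds If and Only If the Game Has a Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum differential games whose state is the law of a McKean–Vlasov system, steered by controls common to the whole population. For Lipschitz dynamics without noise, Moon and Başar proved comparison and uniqueness for the Hamilton–Jacobi–Isaacs equations and deduced that the game has a value under the Isaacs condition. We assume only that the action sets are compact and that the data are bounded and continuous, with the $W_1$ metric on laws. Idiosyncratic and common noise may be degenerate and may depend on the state, the law and the controls. The state equation can then have many solutions.

We prove that the payoffs which the two players can guarantee by stepwise feedback strategies, against all these solutions, are the largest viscosity subsolution and the smallest viscosity supersolution. Hence comparison, uniqueness of the viscosity solution and existence of the value are equivalent. When the controls act only through a drift along the common noise, we deduce that comparison holds for all costs exactly when the uncontrolled equation has uniqueness in law. We also treat Lipschitz drifts perturbed by non-Lipschitz mean-field terms, in the presence of either additive common noise or an additional control.

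## 1. Introduction

This paper concerns two-player zero-sum differential games (ZSDGs) played on the distribution of a dynamical system. Our aims are to establish dynamic programming principles (DPPs) without uniqueness of trajectories, to identify the extremal viscosity solutions of the Hamilton–Jacobi–Isaacs (HJI) equations, and to decide exactly when these equations satisfy the comparison principle.

Moon and Başar [20] studied such games for bounded dynamics without noise that are Lipschitz in the state and its law. For time-independent data they proved comparison between bounded Lipschitz sub- and supersolutions. From this they obtained uniqueness and, under the Isaacs condition, a value. Cosso and Pham [9] proved the DPP and the viscosity property for stochastic McKean–Vlasov games with Lipschitz dynamics. Averboukh [1] developed the feedback approach for first-order mean field type games.

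Comparison on the Wasserstein space has since been extended in several directions. Daudin, Jackson and Seeger [11] treated semilinear nonconvex equations with common noise on the torus. Bayraktar, Ekren and Zhang [3] and Bayraktar, Ekren, He and Zhang [4] treated second-order equations from partially observed control. State- and law-dependent common noise was reached in [5], in dimension one and for a smooth noise coefficient. Bertucci and Lions [7] treated unbounded solutions of convex first-order equations. These works give sufficient conditions, which include Lipschitz-type regularity of the coefficients multiplying the derivatives. Some of them allow each agent its own control, which we do not. As in [20], our controls are common to all agents.

Our first objective is a characterization valid for all bounded continuous data, including degenerate controlled noise. The guaranteed values of the two players satisfy DPPs (Theorem 3.1). Both are viscosity solutions, and they are the largest subsolution and the smallest supersolution (Theorem 4.1). The three conclusions of [20], namely comparison, uniqueness and existence of the value, are therefore *equivalent*, even at a single initial point (Corollary 4.1). This holds for the lower, upper and mixed games, without the Isaacs condition.

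Our second objective is to use this equivalence where pathwise uniqueness is not available.

- If the controls act only through a drift along the common noise, comparison for all costs is equivalent to uniqueness *in law* of the uncontrolled equation (Theorem 4.2).
- With constant noise coefficients, comparison holds for a Lipschitz drift plus any bounded continuous term that is independent of $x$ and lies in the range of the common noise (Theorem 4.3). The noiseless case gives the results of [20].
- With constant, possibly zero, noise coefficients, the law may enter with an arbitrary modulus of continuity if the maximizer has an additional control in the corresponding directions. At each initial point, the game then has a value for all but countably many strengths of this control (Theorem 4.4).

The proofs draw on several earlier ideas. For first-order games in finite dimension, the relation between guaranteed values, stable functions and generalized solutions is due to Krasovskii and Subbotin [18, 25], as is the extremal shift used in Appendix E. Optimality principles for sub- and supersolutions appear in [23, 26]. Our strategies are close to those of Sîrbu [21, 22]. For linear equations, Costantini and Kurtz [10] showed that comparison implies uniqueness for the martingale problem.

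The main step here goes in the opposite direction. From a semicontinuous subsolution we construct a random trajectory along which it does not decrease in mean, after accounting for the running cost (Lemma 3.1). This uses convex duality in the manner of Fleming and Vermes [14], and superposition as in [13, 19, 27]. Theorem 4.2 also uses the backward equation method of Hamadène and Lepeltier [15].

Section 2 formulates the game. Section 3 contains the DPPs, Section 4 the results on the HJI equations, and Section 5 two examples. Section 6 lists open problems. The proofs are in five appendices.

## 2. Problem Statement

### 2.1. Notation

Let $\mathcal P_p$ be the set of probability measures on $\mathbb R^n$ with finite $p$-th moment, and $W_p$ the Wasserstein metric. Put
$$\mu(\varphi)=\int\varphi\,d\mu,\qquad \Lambda(\mu)=\mu(1+|x|^2),\qquad K_R=\{\Lambda\le R\},\qquad \Xi=[0,T]\times\mathcal P_2 .$$
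Each $K_R$ is $W_1$-compact. Unless stated otherwise, $\mathcal P_2$ carries the metric $W_2$.

A function on $\mathcal P_2$ or $\Xi$ is *weakly* upper semicontinuous (u.s.c.) if it is u.s.c. for $W_1$ on each $K_R$, respectively on each $[0,T]\times K_R$. Such a function is u.s.c. Weak lower semicontinuity (l.s.c.) is defined in the same way.

Let $\mathcal S$ be the set of smooth functions on $\mathbb R^n$ with bounded second derivatives. A *test function* has the form
$$\phi(t,\mu)=h\big(t,\mu(\varphi_1),\dots,\mu(\varphi_k)\big),\qquad \varphi_i\in\mathcal S,\tag{2.1}$$
where $h\in C^2$, and $h$ and its first two derivatives grow at most polynomially. It is *cylindrical* if all $\varphi_i$ belong to $C_c^\infty$.

The action sets $U$ and $V$ are compact metric spaces, and $A=U\times V$. For a function $F$ on $A$ and a probability measure $q\in\mathcal P(A)$, we write $F(q)=\int F\,dq$. The constant $C$ may change from line to line.

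### 2.2. Problem Formulation

The underlying system is
$$dX_s=f(s,X_s,\mu_s,a_s)\,ds+\sigma(s,X_s,\mu_s,a_s)\,dB_s+\gamma(s,X_s,\mu_s,a_s)\,dB^0_s.\tag{2.2}$$
Here $a_s=(u_s,v_s)$, $B$ is the idiosyncratic noise and $B^0$ is a $d$-dimensional common noise. The measure $\mu_s$ is the law of $X_s$ given the common information. Player 1 minimizes and Player 2 maximizes
$$J=\mathbb E\Big[\int_t^T\ell(s,\mu_s,a_s)\,ds+g(\mu_T)\Big].$$
The following assumptions are in force throughout.

**(H.1)** $f,\sigma,\gamma$ are bounded and jointly continuous, with $W_1$ on the measure argument.

**(H.2)** $\ell,g$ are bounded and jointly continuous, with $W_1$ on the measure argument.

**Remark 2.1.** The game of [20] has $\sigma=\gamma=0$, $\ell=\int l\,d\mu$ and $g(\mu)=\iint m(x,z)\,\mu(dx)\nu_z(dz)$, with Lipschitz $f,l,m$. The target law $\nu_z$ does not evolve, and we regard it as a fixed parameter.

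For $\varphi\in\mathcal S$ set
$$b_\varphi(t,\mu,a)=\mu\Big(f\cdot\nabla\varphi+\tfrac12\operatorname{tr}\big[(\sigma\sigma^\top+\gamma\gamma^\top)\nabla^2\varphi\big]\Big),\qquad c_\varphi(t,\mu,a)=\mu(\gamma^\top\nabla\varphi).$$
These functions are jointly continuous for $W_1$ and bounded by $C_\varphi\,\mu(1+|x|)$. The generator of $(s,\mu_s)$ acts on (2.1) by
$$\mathcal L\phi(t,\mu,a)=\partial_th+\sum_i\partial_ih\;b_{\varphi_i}+\frac12\sum_{i,j}\partial_{ij}h\;c_{\varphi_i}\cdot c_{\varphi_j}.$$
We work with the martingale problem for this generator.

**Definition 2.1.** A *play* from $(t,\mu)$ consists of a filtered probability space, an adapted $W_1$-continuous $\mathcal P_2$-valued process $(\mu_r)_{r\ge t}$ with $\mu_t=\mu$, and a progressive $\mathcal P(A)$-valued process $(q_r)$, such that
$$\phi(r,\mu_r)-\int_t^r\mathcal L\phi(r',\mu_{r'},q_{r'})\,dr'\tag{2.3}$$
is a martingale for every cylindrical $\phi$. Its cost is $J$ with $q_s$ in place of $a_s$.

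A *move* is a nonempty closed convex set $Q\subset\mathcal P(A)$. A *$Q$-play* is a play with $q_r\in Q$ almost everywhere.

Equivalently, the processes $M^\varphi_r=\mu_r(\varphi)-\mu(\varphi)-\int_t^r b_\varphi\,dr'$ are martingales with brackets $d\langle M^\varphi,M^{\varphi'}\rangle_r=(c_\varphi\cdot c_{\varphi'})(r,\mu_r,q_r)\,dr$.

A move is the set of joint actions that remain possible once a player has made a choice. We consider three games, indexed by $\star\in\{-,+,0\}$, with the following families of moves.

| Game | $\mathcal Q_1^\star$ (Player 1) | $\mathcal Q_2^\star$ (Player 2) | $\operatorname{val}^\star F$ |
|---|---|---|---|
| lower ($-$) | $\mathcal P(\Gamma)$, with $\Gamma\subset A$ closed and projecting onto $V$ | $\mathcal P(U\times\{v\})$, $v\in V$ | $\max_v\min_uF$ |
| upper ($+$) | $\mathcal P(\{u\}\times V)$, $u\in U$ | $\mathcal P(\Gamma)$, with $\Gamma\subset A$ closed and projecting onto $U$ | $\min_u\max_vF$ |
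| mixed ($0$) | $p\otimes\mathcal P(V)$, $p\in\mathcal P(U)$ | $\mathcal P(U)\otimes p'$, $p'\in\mathcal P(V)$ | $\min_p\max_{p'}F(p\otimes p')$ |

In the lower game, for instance, Player 2 chooses an action and Player 1 chooses a rule of response. In each game, every move of Player 1 meets every move of Player 2. Moreover, for continuous $F$ on $A$,
$$\operatorname{val}^\star F=\min_{Q\in\mathcal Q_1^\star}\max_{q\in Q}F(q)=\max_{Q\in\mathcal Q_2^\star}\min_{q\in Q}F(q).\tag{2.4}$$
For $\star=\pm$, take for $\Gamma$ the set of best responses. For $\star=0$, this is the minimax theorem.

**Definition 2.2.** A *strategy* of Player $i$ on $[t,T]$ consists of a partition $t=t_0<\dots<t_k=T$ and, for each $j<k$, a countably valued Borel map from the paths $(\mu_r)_{t\le r\le t_j}$ to $\mathcal Q_i^\star$. A play is *consistent* with the strategy if, for each $j$, $q_r$ belongs to the prescribed move almost everywhere on $[t_j,t_{j+1})$.

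Let $\alpha$ and $\beta$ denote strategies of Players 1 and 2. The *guaranteed values* are
$$\overline G^\star(t,\mu)=\inf_\alpha\ \sup_{\text{plays consistent with }\alpha}J,\qquad \underline G^\star(t,\mu)=\sup_\beta\ \inf_{\text{plays consistent with }\beta}J,$$
where the plays start from $(t,\mu)$. The game $\star$ *has a value* at $(t,\mu)$ if these two numbers agree. We omit $\star$ when it is fixed.

**Remark 2.2.** In the setting of [20], let $L$ and $M$ be the lower and upper values defined by nonanticipative strategies. Then
$$\underline G^-\le L\le\overline G^-,\qquad \underline G^+\le M\le\overline G^+.$$
Indeed, Borel selections from the sets $\Gamma$ turn a strategy of Player 1 in the lower game into a nonanticipative strategy, so $L\le\overline G^-$. Against any nonanticipative strategy, a strategy of Player 2 determines a piecewise constant control step by step, so $\underline G^-\le L$. The upper game is symmetric.

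## 3. Dynamic Programming Principles

The first lemma constructs plays from a viscosity inequality. It is proved in Appendix A.

**Lemma 3.1.** *Assume (H.1) and (H.2). Let $Q$ be a move, $0\le t<s\le T$, and let $w$ be bounded and u.s.c. on $[0,s]\times\mathcal P_2$. Suppose that*
$$\max_{q\in Q}(\mathcal L\phi+\ell)(\xi,q)\ge0$$
*whenever $\phi$ is a test function and $w-\phi$ attains its maximum at a point $\xi\in[0,s)\times\mathcal P_2$. Let $\psi\ge w(s,\cdot)$ be bounded and weakly u.s.c. Then $Q$-plays on $[t,s]$ exist from every $(t,\mu_0)$, and*
$$w(t,\mu_0)\le S^Q_{t,s}\psi(\mu_0):=\sup_{Q\text{-plays from }(t,\mu_0)}\mathbb E\Big[\int_t^s\ell(r,\mu_r,q_r)\,dr+\psi(\mu_s)\Big].$$

The next theorem is proved in Appendix B.

**Theorem 3.1.** *Assume (H.1) and (H.2), and fix $\star$. Every pair of strategies admits a play consistent with both. The guaranteed values are bounded, equal $g$ at time $T$, and satisfy $\underline G\le\overline G$. The function $\overline G$ is weakly u.s.c. and $\underline G$ is weakly l.s.c. For $t<s\le T$,*
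$$\overline G(t,\mu)=\inf_\alpha\ \sup\ \mathbb E\Big[\int_t^s\ell\,dr+\overline G(s,\mu_s)\Big],\qquad \underline G(t,\mu)=\sup_\beta\ \inf\ \mathbb E\Big[\int_t^s\ell\,dr+\underline G(s,\mu_s)\Big].$$
*Here $\alpha$ and $\beta$ are strategies on $[t,s]$, and the inner extrema run over consistent plays from $(t,\mu)$.*

## 4. HJI Equations and Viscosity Solutions

Put $H^\star[\phi](\xi)=\operatorname{val}^\star\big((\mathcal L\phi+\ell)(\xi,\cdot)\big)$, which includes the time derivative. The HJI equation of the game $\star$ is
$$H^\star[w]=0\quad\text{on }[0,T)\times\mathcal P_2,\qquad w(T,\cdot)=g.\tag{4.1}$$
In terms of Lions derivatives it reads
$$\begin{aligned}\partial_tw+\operatorname{val}^\star\Big\{\ell&+\int\Big(f\cdot\partial_\mu w+\tfrac12\operatorname{tr}\big[(\sigma\sigma^\top+\gamma\gamma^\top)\partial_x\partial_\mu w\big]\Big)d\mu\\&+\tfrac12\iint\operatorname{tr}\big[\gamma(x)^\top\partial_\mu^2w(x,y)\gamma(y)\big]\,\mu(dx)\mu(dy)\Big\}=0.\end{aligned}$$
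For $\sigma=\gamma=0$ and $\star=\pm$, these are the equations of [20].

**Definition 4.1.** A bounded u.s.c. function $w$ on $\Xi$ is a *viscosity subsolution* of (4.1) if $w(T,\cdot)\le g$ and, for every test function $\phi$, we have $H^\star[\phi]\ge0$ at each local maximum of $w-\phi$ in $[0,T)\times\mathcal P_2$.

*Supersolutions* are bounded and l.s.c., and are defined with local minima and reversed inequalities. A bounded function $w$ is a *viscosity solution* if its u.s.c. envelope $w^*$ is a subsolution and its l.s.c. envelope $w_*$ is a supersolution. *Comparison holds* if every subsolution lies below every supersolution.

The main theorem and its corollary are proved in Appendix C.

**Theorem 4.1.** *Assume (H.1) and (H.2), and let $\star\in\{-,+,0\}$. Then $\overline G^\star$ is the largest viscosity subsolution of (4.1), and $\underline G^\star$ is the smallest viscosity supersolution. Both are viscosity solutions.*

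**Corollary 4.1.** *Assume (H.1) and (H.2). For each $\star$ and each $\xi\in\Xi$, the following are equivalent.*

1. *$w_1(\xi)\le w_2(\xi)$ for every subsolution $w_1$ and every supersolution $w_2$ of (4.1).*
2. *All viscosity solutions of (4.1) agree at $\xi$.*
3. *The game $\star$ has a value at $\xi$.*

*If these hold at every $\xi$, the value is continuous and is the unique viscosity solution.*

*If the Isaacs condition $H^-=H^+$ holds, the guaranteed values do not depend on $\star$. The three properties are then also equivalent to $\overline G^+(\xi)=\underline G^-(\xi)$, that is, to the existence of a value when each player's strategies prescribe only piecewise constant pure actions.*

We now verify these properties for three classes of games. In the next two theorems, $\theta:\Xi\times A\to\mathbb R^d$ is any bounded function that is jointly continuous for $W_1$. The first result is proved in Appendix D.

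**Theorem 4.2.** *Let*
$$f=f_0(t,x,\mu)+\gamma(t,x,\mu)\,\theta(t,\mu,a),$$
*where $f_0,\sigma,\gamma$ satisfy (H.1) and do not depend on $a$. Fix $\theta$ and $\star$. The following are equivalent.*

1. *Comparison holds for (4.1) for all $\ell,g$ satisfying (H.2).*
2. *For the uncontrolled coefficients $(f_0,\sigma,\gamma)$ and each initial point, the process $(\mu_r)$ has the same law in all plays.*

The last two results are proved in Appendix E. "Lipschitz" refers to $W_1$ in the measure argument and is uniform in the remaining variables.

**Theorem 4.3.** *Assume (H.1) and (H.2). Let $\sigma$ and $\gamma$ be constant matrices, possibly zero, and let*
$$f=f_0(t,x,\mu,a)+\gamma\,\theta(t,\mu,a),$$
*with $f_0$ Lipschitz in $(x,\mu)$. Then, for each $\star$, comparison holds and the game has a value everywhere.*

**Remark 4.1.** Take $\sigma=\gamma=0$. By Remark 2.2, $L$ and $M$ are then the unique viscosity solutions of the lower and upper equations, and they agree under the Isaacs condition. This recovers the result of [20] on $\mathcal P_2$, now for time-dependent data and semicontinuous sub- and supersolutions. The main point of Theorem 4.3 is that $\theta$ needs no regularity beyond continuity.

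For the last result, let $\mathcal E$ be a convex set of vector fields on $\mathbb R^n$ that are bounded by $1$ and $1$-Lipschitz. Assume that $\mathcal E$ contains $0$ and is closed, hence compact, under locally uniform convergence. An example is the set of constant fields of length at most $1$.

For $\lambda\ge0$, the *game of level $\lambda$* gives Player 2 the action set $V\times\mathcal E$. Its drift is $f(t,x,\mu,u,v)+\lambda e(x)$, with $e\in\mathcal E$, and its costs are unchanged.

**Theorem 4.4.** *Assume (H.1) and (H.2), with $\sigma$ and $\gamma$ constant, possibly zero. Let $f=f_0+f_1$, where $f_0$ is Lipschitz in $(x,\mu)$, $f_1$ is Lipschitz in $x$, and*
$$f_1(t,\cdot,\mu,a)-f_1(t,\cdot,\nu,a)\in\omega\big(W_1(\mu,\nu)\big)\,\mathcal E$$
*for some bounded modulus of continuity $\omega$. Fix $\star$.*

1. *If $\lambda<\lambda'$, every subsolution of level $\lambda$ lies below every supersolution of level $\lambda'$.*
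2. *For each $\xi\in\Xi$, the game has a value at $\xi$ for all but countably many $\lambda$.*
3. *For all $\lambda$ outside one countable set, the game has a value, and all viscosity solutions agree, on a dense $G_\delta$ subset of $\Xi$. For these $\lambda$ there is at most one continuous viscosity solution.*

## 5. Examples

Write $\bar\mu=\int x\,d\mu$.

**Example 5.1 (failure of uniqueness in law).** Let $n=1$, with no controls and no noise, and set
$$f=\min\{1,|\bar\mu|^{1/2}\},\qquad \ell=0,\qquad g=\arctan\bar\mu.$$
Suppose that $-1<\bar\mu<0$ and $2|\bar\mu|^{1/2}<T-t$. The mean reaches $0$ before time $T$, and can then stay there or leave to the right. Thus $\underline G=0<\overline G$ on a nonempty open set.

So (H.1) and (H.2) alone do not imply comparison. The exceptional set in Theorem 4.4 cannot be removed either: with $\mathcal E$ the constant fields of length at most $1$, it contains $\lambda=0$. At every level, the action $e=0$ still gives several solutions of the state equation, yet only countably many levels are exceptional. If instead we add a constant common noise $\gamma\ne0$, however small, Theorem 4.3 gives comparison everywhere.

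**Example 5.2 (failure of pathwise uniqueness).** Let $f_0=0$ and let $\sigma$ be constant. Let $\gamma=\gamma(t,\mu)$ be bounded and $W_1$-continuous, with $\gamma\gamma^\top$ uniformly positive definite.

By Lemma E.1, in every uncontrolled play $\mu_r$ is the translate of $\mu*\mathcal N(0,(r-t)\sigma\sigma^\top)$ by a martingale $N_r$. Hence $N$ solves a martingale problem on $\mathbb R^n$ with a bounded, continuous, uniformly elliptic diffusion matrix. Such a problem has a unique solution [24, Theorem 7.2.1]. Theorem 4.2 gives comparison for every $\theta$, $\ell$ and $g$ as above.

Pathwise uniqueness can fail in this class. Barlow [2] constructed a continuous $\gamma_0:\mathbb R\to\mathbb R$, bounded and bounded away from zero, for which it fails for $dY=\gamma_0(Y)\,dB^0$. Take $\gamma=\gamma_0(\bar\mu)$.

## 6. Concluding Remarks

For bounded continuous data and common controls, the largest possible failure of comparison at a point equals the gap $\overline G-\underline G$ of the game at that point.

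Two questions remain open here. Theorem 4.2 expresses comparison as a property of the dynamics alone, and we have no such necessary and sufficient condition when the volatilities are controlled. We have also not treated controls chosen separately by each agent, as in [9], for which the moves would depend on the current law.

## Appendix A. Proof of Lemma 3.1

Fix a radially nonincreasing $\zeta\in C_c^\infty$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put $\zeta_N=\zeta(\cdot/N)$.

**Lemma A.1.** *In every play from $(t,\mu)$, the process (2.3) is a martingale for all test functions. For $p\ge1$ and $\varphi\in\mathcal S$,*
$$\mathbb E\sup_r\Lambda(\mu_r)^p\le C_p\Lambda(\mu)^p,\qquad \mathbb E\Lambda(\mu_r)\le e^{C(r-t)}\Lambda(\mu),\qquad \mathbb E|\mu_r(\varphi)-\mu(\varphi)|^2\le C_\varphi\Lambda(\mu)(r-t).$$
*The constants depend on $f,\sigma,\gamma$ only through their bounds.*

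*Proof.* For $\varphi\in\mathcal S$, the coefficients $b_{\varphi\zeta_N}$ and $c_{\varphi\zeta_N}$ converge to $b_\varphi$ and $c_\varphi$. They are dominated by $C_\varphi\mu_r(1+|x|)$, which is bounded along each path. Hence $M^\varphi$ is a continuous local martingale with the stated brackets.

In particular, the drift and volatility of $\Lambda(\mu_r)$ are bounded by $C\Lambda(\mu_r)^{1/2}$. Localization and the Burkholder–Davis–Gundy and Gronwall inequalities give the estimates. Itô's formula then gives the first assertion. ∎

**Lemma A.2.** *If a test function $\phi$ has a local minimum at $(t,\mu)$ with $t<T$, then $\mathcal L\phi(t,\mu,a)\ge0$ for every $a\in A$.*

*Proof.* Let $X\sim\mu$, $B$ and $B^0$ be independent. Freeze the coefficients at $(t,X,\mu,a)$, and let $\nu_r$ be the law of $X+fr+\sigma B_r+\gamma B_r^0$ given $B^0$.

The path $\nu$ is $W_2$-continuous. The process $\phi(t+r,\nu_r)$ is an Itô process with continuous coefficients, and its drift at $r=0$ is $\mathcal L\phi(t,\mu,a)$. It does not go below its initial value before a positive stopping time. By optional stopping, the initial drift is nonnegative. ∎

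The next lemma is a variant of the Borwein–Preiss principle [8].

**Lemma A.3.** *Let $\Phi:[0,s]\times\mathcal P_2\to\mathbb R$ be u.s.c. and bounded above, and let $\delta>0$. There is $\chi\in\mathcal S$ such that $\Phi(r,\mu)-\delta\mu(\chi)$ attains its maximum, and*
$$0\le\chi\le|x|^2,\qquad |\nabla\chi|\le C|x|,\qquad |\nabla^2\chi|\le C,$$
*where $C$ depends only on $\zeta$.*

*Proof.* Put $\chi_N=|x|^2(1-\zeta_N)$ and $\Phi_0=\Phi$. Given $\Phi_{i-1}$, let $s_{i-1}=\sup\Phi_{i-1}$. Choose $\xi_i=(r_i,\mu_i)$ with $\Phi_{i-1}(\xi_i)\ge s_{i-1}-\delta4^{-i}$, and then $N_i\ge i$ with $\mu_i(\chi_{N_i})\le2^{-i}$. Set
$$\Phi_i=\Phi_{i-1}-\delta2^{-i}\mu(\chi_{N_i}).$$
Then $s_{i-1}-2\delta4^{-i}\le s_i\le s_{i-1}$. For $j>i$,
$$s_{i-1}-\delta2^{-i}\mu_j(\chi_{N_i})\ge\Phi_i(\xi_j)\ge s_{j-1}-\delta4^{-j}\ge s_{i-1}-3\delta4^{-i}.$$
Hence $\mu_j(\chi_{N_i})\le3\cdot2^{-i}$. The second moments of $(\mu_j)$ are therefore uniformly integrable, and $(\xi_j)$ has a $W_2$-cluster point $\xi$.

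By upper semicontinuity, $\Phi_i(\xi)\ge\lim_js_j$ for every $i$. So $\xi$ maximizes $\lim_i\Phi_i=\Phi-\delta\mu(\chi)$, where $\chi=\sum_i2^{-i}\chi_{N_i}$. This sum is locally finite and satisfies the stated bounds. ∎

*Proof of Lemma 3.1.* Fix $\varepsilon>0$, and choose $C_0\ge1$ with $|b_{1+|x|^2}|\le(C_0-1)\Lambda$. Put
$$E=[0,s]\times\mathcal P_2\times Q,\qquad \kappa=w(t,\mu_0)-2\varepsilon e^{C_0T}\Lambda(\mu_0).$$

**Step 1: comparison with cylindrical functions.** For cylindrical $\phi$, let
$$\kappa_1=\sup_E(\mathcal L\phi+\ell-\varepsilon\Lambda)^+,\qquad \kappa_2=\sup_{\mathcal P_2}\big(\psi-\phi(s,\cdot)-\varepsilon\Lambda\big)^+.$$
The test function $\tilde\phi(r,\mu)=\phi(r,\mu)+\kappa_1(s-r)+\kappa_2+2\varepsilon e^{C_0(s-r)}\Lambda(\mu)$ satisfies
$$\mathcal L\tilde\phi+\ell\le-\varepsilon\Lambda\ \text{ on }E,\qquad \tilde\phi(s,\cdot)\ge\psi.$$
Apply Lemma A.3 to $w-\tilde\phi$. We have $|b_\chi|\le C\Lambda$ with $C$ independent of $\delta$. For $\delta<\varepsilon/C$, the hypothesis on $w$ therefore forces the maximum to occur at $r=s$, where it is nonpositive. Letting $\delta\downarrow0$ gives $w\le\tilde\phi$. In particular,
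$$\phi(t,\mu_0)+T\kappa_1+\kappa_2\ge\kappa.\tag{A.1}$$

**Step 2: duality.** In this step $\mathcal P_2$ carries $W_1$. Let $\mathcal M$ be the convex set of pairs $(m,m')$ of nonnegative measures on $E$ and $\mathcal P_2$ that integrate $\Lambda$ and have masses at most $T$ and $1$. Define
$$I(\phi;m,m')=\phi(t,\mu_0)+\int(\mathcal L\phi+\ell-\varepsilon\Lambda)\,dm+\int\big(\psi-\phi(s,\cdot)-\varepsilon\Lambda\big)\,dm'.$$
This is affine in $\phi$ and in $(m,m')$. By (A.1), $\sup_{\mathcal M}I(\phi;\cdot)\ge\kappa$ for every cylindrical $\phi$.

The two integrands are u.s.c. and bounded above. On $\mathcal M_\phi=\{I(\phi;\cdot)\ge\kappa-\varepsilon\}$, the integrals of $\Lambda$ are bounded. By Prokhorov's theorem, $\mathcal M_\phi$ is narrowly compact.

These sets have the finite intersection property. Otherwise, for some $\phi_1,\dots,\phi_k$, the convex image of $\mathcal M$ under $(I(\phi_i;\cdot))_{i\le k}$ would miss $[\kappa-\varepsilon,\infty)^k$. Separation would give a convex combination $\phi$ of the $\phi_i$ with $\sup_{\mathcal M} I(\phi;\cdot)\le\kappa-\varepsilon$, a contradiction.

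Take $(m,m')$ in all the sets $\mathcal M_\phi$. Replacing $\phi$ by its real multiples gives, for every cylindrical $\phi$,
$$\phi(t,\mu_0)+\int\mathcal L\phi\,dm=\int\phi(s,\cdot)\,dm',\qquad \int\ell\,dm+\int\psi\,dm'\ge\kappa-\varepsilon.\tag{A.2}$$
Functions of time alone show that $m'$ is a probability measure and that the time marginal of $m$ is Lebesgue measure on $[t,s]$. Write the $(r,\mu)$-marginal of $m$ as $dr\,P_r(d\mu)$. Let $q(r,\mu)$ be the conditional barycenter of the last variable. It lies in $Q$, because $Q$ is closed and convex.

**Step 3: superposition.** We use the following result ([13, Theorem 2.6], [27, Theorem 2.5]). A narrowly continuous probability solution of a Fokker–Planck equation on $\mathbb R^k$ with bounded Borel coefficients is the family of time marginals of a solution of the corresponding martingale problem.

Choose a sequence $(\varphi_i)$ in $C_c^\infty$ that is dense for the $C^2$ norm and contains all the functions $(1+|x|^2)\zeta_N$. The map $\iota(\mu)=(\mu(\varphi_i))_i$ injects $\mathcal P_2$ into a compact cube of $\mathbb R^{\mathbb N}$. Its restriction to each $K_R$ is a homeomorphism onto the image.

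Transport by $\iota$ the coefficients $b_{\varphi_i}$ and $c_{\varphi_i}\cdot c_{\varphi_j}$, evaluated at $(r,\mu,q(r,\mu))$, and extend them by zero. Each is bounded and Borel. Let $\mathcal D$ be the resulting diffusion operator on functions of finitely many coordinates. By (A.2), $p_r=\iota_\#P_r$ solves its forward equation. It has a narrowly continuous version with $p_t=\delta_{\iota(\mu_0)}$ and $p_s=\iota_\#m'$.

The projection of $p_r$ on the first $k$ coordinates solves the equation whose coefficients are the conditional expectations given those coordinates. Apply the quoted result to it, and pad the resulting process with zeros. The coefficients of each coordinate are bounded uniformly in $k$, so these processes are tight in $C([t,s];\mathbb R^{\mathbb N})$. Any limit $Y$ has marginals $p_r$.

Let $h$ be a smooth compactly supported function of finitely many coordinates. Approximate $\mathcal Dh$ within $\delta$ in $L^1(dr\,p_r)$ by a bounded continuous function of time and finitely many coordinates. For large $k$, Jensen's inequality shows that the conditional expectation of $\mathcal Dh$ is within $\delta$ of the same function. The martingale identity for $h$ therefore passes to the limit with an error at most $C\delta$. Hence $Y$ solves the martingale problem for $\mathcal D$.

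Almost surely, for almost every $r$, we have $Y_r=\iota(\mu_r)$ for some $\mu_r\in\mathcal P_2$. Also $\mathbb E\int_t^s\Lambda(\mu_r)\,dr<\infty$. The coordinates corresponding to $(1+|x|^2)\zeta_N$ have drift and volatility at most $C\Lambda(\mu_r)^{1/2}$, uniformly in $N$. Doob's inequality and monotone convergence give $\operatorname{ess\,sup}_r\Lambda(\mu_r)<\infty$ almost surely.

By continuity, the whole path of $Y$ lies in some $\iota(K_R)$, with $R$ random. Thus $\mu_r=\iota^{-1}(Y_r)$ and $q_r=q(r,\mu_r)$ form a $Q$-play, in which $\mu_s$ has law $m'$. By (A.2) its payoff is at least $\kappa-\varepsilon$. Let $\varepsilon\downarrow0$. ∎

## Appendix B. Proof of Theorem 3.1

Exchanging the players and changing the signs of $\ell$ and $g$ exchanges the assertions about $\overline G$ and $\underline G$. We treat $\overline G$.

**Step 1: one move.** By Lemma A.2, the function $w(r,\mu)=\|\ell\|_\infty r$ satisfies the hypothesis of Lemma 3.1 for every move $Q$. So $Q$-plays always exist.

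We use the standard compactification of relaxed controls [12]. Identify a $Q$-play on $[t,s]$ with the law $P$ of $\big((\mu_r),\,dr\,q_r(da)\big)$, extended to $[0,t]$ by $\mu$ and a fixed element of $Q$. Paths carry the uniform $W_1$ metric and controls carry the narrow topology.

The set of triples $(t,\mu,P)$, where $t\le s$, $\mu\in K_R$ and $P$ is a $Q$-play from $(t,\mu)$, is compact. Tightness follows from Lemma A.1 and Kolmogorov's criterion for each $\mu_r(\varphi)$, $\varphi\in C_c^\infty$. The martingale identities pass to the limit because $\mathcal L\phi$ is bounded and continuous for cylindrical $\phi$. The constraint $q_r\in Q$ is preserved because $Q$ is closed and convex.

Let $\psi$ be bounded and weakly u.s.c. By the moment bound, the payoff is u.s.c. on this compact set. This has three consequences.

- $S^Q_{t,s}\psi(\mu)$ is weakly u.s.c. in $(t,\mu)\in[0,s]\times\mathcal P_2$.
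- The supremum is attained, by a law that can be chosen Borel in $\mu$ [6, Proposition 7.33].
- If uniformly bounded weakly u.s.c. functions $\psi_j$ decrease to $\psi$, then $S^Q_{t,s}\psi_j\downarrow S^Q_{t,s}\psi$.

**Step 2: one partition.** Put $S_{t,s}\psi=\inf_{Q\in\mathcal Q_1}S^Q_{t,s}\psi$. By the Lindelöf property, an infimum of weakly u.s.c. functions equals the infimum of a countable subfamily.

For a partition $\Delta=\{t_0<\dots<t_k\}$ of $[t,s]$, let $S^\Delta=S_{t_0,t_1}\cdots S_{t_{k-1},t_k}$. We claim that
$$S^\Delta\psi(\mu)=\inf_{\alpha\text{ on }\Delta}\ \sup_{\text{consistent plays}}\mathbb E\Big[\int_t^s\ell\,dr+\psi(\mu_s)\Big].\tag{B.1}$$
Solutions of martingale problems are stable under conditioning and measurable concatenation [24, §§6.1–6.2].

To prove "$\ge$", choose at time $t_j$ the first member of the relevant countable subfamily that is $\varepsilon$-optimal at $\mu_{t_j}$. Conditioning successively bounds the payoff of every consistent play by $S^\Delta\psi(\mu)+k\varepsilon$.

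To prove "$\le$", fix $\alpha$ and concatenate the maximizing laws of Step 1 for the moves that $\alpha$ prescribes. The resulting play is consistent with $\alpha$ and has payoff at least $S^\Delta\psi(\mu)$.

**Step 3: all partitions.** By (B.1), $S^\Delta\psi$ decreases when $\Delta$ is refined, and $\overline G(t,\cdot)=\inf_\Delta S^\Delta g$.

For a fixed partition $\Delta_0$ of $[0,T]$, consider
$$(t,\mu)\mapsto S^{\{t\}\cup(\Delta_0\cap[t,T])}g(\mu).$$
This function is weakly u.s.c. on each closed time interval of $\Delta_0$, hence on $\Xi$. Its infimum over $\Delta_0$ is $\overline G$, which is therefore weakly u.s.c.

By the Lindelöf property and common refinement, $\overline G(s,\cdot)$ is the decreasing limit of a sequence $S^{\Delta_j'}g$. Each $S^\Delta$ commutes with such limits. Therefore
$$\overline G(t,\cdot)=\inf_{\Delta,\Delta'}S^\Delta S^{\Delta'}g=\inf_\Delta S^\Delta\overline G(s,\cdot),$$
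where $\Delta$ and $\Delta'$ are partitions of $[t,s]$ and $[s,T]$. With (B.1), this is the DPP. In particular,
$$\overline G(t,\cdot)\le S^Q_{t,s}\overline G(s,\cdot)\qquad\text{for all }Q\in\mathcal Q_1.\tag{B.2}$$

Finally, given $\alpha$ and $\beta$, pass to a common partition and concatenate plays for the intersections of the prescribed moves. This gives a play consistent with both, so $\underline G\le\overline G$. Boundedness and the terminal condition are immediate. ∎

## Appendix C. Proof of Theorem 4.1 and Corollary 4.1

The $W_2$ topology is generated by $\Lambda$ and the maps $\mu\mapsto\mu(\varphi)$, $\varphi\in C_c^\infty$. Hence every neighborhood of $\xi_0=(t_0,\mu_0)$ contains a set $\{\rho\le1\}$, where
$$\rho=C\Big(|t-t_0|^2+|\Lambda(\mu)-\Lambda(\mu_0)|^2+\sum_{i\le k}|\mu(\varphi_i)-\mu_0(\varphi_i)|^2\Big)^2.$$
This is a test function with $\rho(\xi_0)=0$ and $\mathcal L\rho(\xi_0,\cdot)=0$. On $\{\rho\le1\}$, every test function and its image under $\mathcal L$ are bounded. By symmetry we again treat only $\overline G$.

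**Step 1: $\overline G$ is a subsolution.** Let $\overline G-\phi$ have a local maximum at $\xi_0$, with $t_0<T$. Cut off $h$ in (2.1) so that $\phi$ is bounded, and add a large multiple of a suitable $\rho$. The maximum becomes global, and $\mathcal L\phi(\xi_0,\cdot)$ is unchanged.

For $Q\in\mathcal Q_1$, inequality (B.2) and Lemma A.1 give
$$0\le\sup_{Q\text{-plays from }\xi_0}\frac1\tau\,\mathbb E\int_{t_0}^{t_0+\tau}(\mathcal L\phi+\ell)(r,\mu_r,q_r)\,dr.$$
By Lemma A.1, $W_2(\mu_r,\mu_0)\to0$ in probability as $r\downarrow t_0$, uniformly over plays, and the integrands are uniformly integrable. Letting $\tau\downarrow0$ gives $\max_{q\in Q}(\mathcal L\phi+\ell)(\xi_0,q)\ge0$. By (2.4), $H[\phi](\xi_0)\ge0$.

**Step 2: $\overline G$ is the largest subsolution.** Let $w$ be a subsolution. By (2.4), it satisfies the hypothesis of Lemma 3.1 for every $Q\in\mathcal Q_1$ and every $s$. So for bounded weakly u.s.c. $\psi$,
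$$w(s,\cdot)\le\psi\quad\Longrightarrow\quad w(t,\cdot)\le S_{t,s}\psi.$$
Starting from $w(T,\cdot)\le g$, backward induction gives $w(t,\cdot)\le S^\Delta g$ for every partition $\Delta$ of $[t,T]$. Hence $w\le\overline G$.

**Step 3: $\overline G_*$ is a supersolution.** We use the bump construction of Perron's method [16]. Since $\underline G$ is l.s.c. and lies below $\overline G$, we have $\overline G_*(T,\cdot)\ge g$.

Suppose that $\overline G_*-\phi$ has a local minimum equal to $0$ at $\xi_0$, with $t_0<T$, and that $H[\phi](\xi_0)>0$. Choose $\rho$ so that, on $\{\rho\le1\}$, we have $t<T$ and $\overline G\ge\phi$, and $H[\phi]$ has a positive lower bound.

For small $\delta>0$, the function $\tilde\phi=\phi+\delta(\frac12-\rho)$ satisfies $H[\tilde\phi]>0$ on this set. By Lemma A.2, it satisfies the viscosity subsolution inequality on $\{\rho<1\}$. Also $\tilde\phi<\overline G$ on $\{\frac12<\rho\le1\}$.

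The function equal to $\max(\overline G,\tilde\phi)$ on $\{\rho\le1\}$ and to $\overline G$ elsewhere is therefore a subsolution. Since $\tilde\phi(\xi_0)>\overline G_*(\xi_0)$, it exceeds $\overline G$ at some point. This contradicts Step 2. ∎

*Proof of Corollary 4.1.* Statements 1 and 3 are equivalent by extremality. Every viscosity solution $w$ satisfies $\underline G\le w_*\le w\le w^*\le\overline G$, and both bounds are solutions. So 2 and 3 are equivalent.

If $\underline G=\overline G$ everywhere, this function is both u.s.c. and l.s.c. Finally, $H^-\le H^0\le H^+$. Under the Isaacs condition the three equations coincide, and so do their extremal solutions. ∎

## Appendix D. Proof of Theorem 4.2

**Change of measure.** This paragraph uses only that $\gamma$ is independent of $a$. Let $\Pi(t,\mu)$ be the orthogonal projection of $\mathbb R^d$ onto the span of the vectors $c_\varphi(t,\mu)$. Select measurably a basis of this span among the $c_{\varphi_i}$, with $(\varphi_i)$ as in Appendix A. Then $\Pi=\sum_ik_ic_{\varphi_i}^\top$ for Borel vectors $k_i$, at most $d$ of which are nonzero at each point.

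In any play, the vector stochastic integral $\tilde B=\int\sum_ik_i\,dM^{\varphi_i}$ has bracket $\int\Pi\,dr$. Computing brackets shows that $M^\varphi=\int c_\varphi\cdot d\tilde B$. Adjoin an independent Brownian motion $B'$. Then $B^0=\tilde B+\int(I-\Pi)\,dB'$ is a Brownian motion, and $M^\varphi=\int c_\varphi\cdot dB^0$.

For a bounded progressive $\eta$, let $P'$ have density $\exp(\int\eta\cdot dB^0-\frac12\int|\eta|^2dr)$ with respect to $P$. By Girsanov's theorem, under $P'$ the drift $f$ is replaced by $f+\gamma\eta$. By Pinsker's inequality, for every bounded random variable $\Theta$,
$$|\mathbb E'\Theta-\mathbb E\Theta|\le\|\Theta\|_\infty\Big(\mathbb E'\int|\eta|^2dr\Big)^{1/2}.\tag{D.1}$$

**Proof that 2 implies 1.** Fix $(t,\mu)$. Let $P^0$ be the unique uncontrolled law on path space, with the augmented canonical filtration.

We use the theorem of Jacod and Yor [17]. Suppose that a law is extreme among those that make a given family of continuous processes local martingales, and that the initial σ-field is trivial. Then the stochastic integrals of this family are dense in the centered square-integrable martingales. Here the family consists of the $M^\varphi$ and their compensated products, which are themselves integrals of the $M^\varphi$. So every centered square-integrable $P^0$-martingale has the form $\int Z\cdot d\tilde B$ with $Z=\Pi Z$.

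The function $\mathfrak h(r,\nu,z)=\operatorname{val}\big((\theta\cdot z+\ell)(r,\nu,\cdot)\big)$ is uniformly Lipschitz in $z$ and bounded at $z=0$. The usual contraction argument for backward equations gives a number $y$ and a predictable $Z=\Pi Z$ in $L^2(dr\otimes P^0)$ with
$$g(\mu_T)=y-\int_t^T\mathfrak h(r,\mu_r,Z_r)\,dr+\int_t^TZ_r\cdot d\tilde B_r.\tag{D.2}$$
For $Q\in\mathcal Q_1$, set
$$e_r(Q)=\max_{q\in Q}(\theta\cdot Z_r+\ell)(r,\mu_r,q)-\mathfrak h(r,\mu_r,Z_r).$$
Then $0\le e_r(Q)\le C(1+|Z_r|)$. By (2.4) and the separability of $C(A)$, the infimum of $e_r$ over a fixed countable subfamily of $\mathcal Q_1$ is zero.

Choose a predictable process of moves in this subfamily with $e_r\le\varepsilon$. Approximate it in $dr\otimes P^0$ measure by finitely valued elementary predictable processes. By dominated convergence, we obtain a strategy $\alpha$ whose moves $Q_r$ satisfy
$$\mathbb E^0\int_t^Te_r(Q_r)^2\,dr\le(T+1)\varepsilon^2.$$

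Take any play $P$ consistent with $\alpha$, and change measure with $\eta_r=-\theta(r,\mu_r,q_r)$. Under $P'$ the state path has law $P^0$. So (D.2) holds on this space with $d\tilde B=\Pi(dB^0+\theta\,dr)$, because stochastic integrals are limits in probability of the same elementary integrals.

The density $dP/dP'$ is bounded in $L^2(P')$ by a constant independent of the play. Hence $\mathbb E(\int|Z|^2dr)^{1/2}<\infty$, and $\int Z\cdot dB^0$ is a $P$-martingale. Therefore
$$J=y+\mathbb E\int_t^T\big[(\theta\cdot Z_r+\ell)(r,\mu_r,q_r)-\mathfrak h(r,\mu_r,Z_r)\big]dr\le y+\mathbb E\int_t^Te_r(Q_r)\,dr\le y+C\varepsilon.$$
Thus $\overline G(t,\mu)\le y$. The second formula in (2.4) gives $\underline G(t,\mu)\ge y$ in the same way. Corollary 4.1 yields comparison.

**Proof that 1 implies 2.** Fix $a_0=(u_0,v_0)$, an initial point, and a bounded $W_1$-continuous function $\ell_0(r,\mu)$. Let $d_U$ and $d_V$ be the metrics of $U$ and $V$. For $k\ge1$, take
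$$g=0,\qquad \ell=\ell_0+k\,d_U(u,u_0)-k\,d_V(v,v_0).$$
Let $P$ be a play with $q\equiv\delta_{a_0}$, and put $J_0(P)=\mathbb E\int\ell_0\,dr$.

Let $\alpha$ be any strategy. Each of its moves contains a measure with $V$-marginal $\delta_{v_0}$. Choosing one in each move defines a progressive process $q'$. The change of measure with $\eta_r=\theta(r,\mu_r,q'_r)-\theta(r,\mu_r,a_0)$ gives a play consistent with $\alpha$.

Since $\theta$ is bounded and uniformly continuous on each $[0,T]\times K_R\times A$,
$$|\theta(r,\mu,u,v_0)-\theta(r,\mu,a_0)|^2\le\varepsilon^2\Lambda(\mu)+C_\varepsilon d_U(u,u_0).$$
Put $D=\mathbb E'\iint d_U(u,u_0)\,q_r'(da)\,dr$. By (D.1) and Lemma A.1, the cost of the new play is at least
$$J_0(P)-C(\varepsilon^2+C_\varepsilon D)^{1/2}+kD\ \ge\ J_0(P)-C\varepsilon-C'_\varepsilon/k.$$
Hence $\overline G\ge\sup_PJ_0(P)-C\varepsilon-C_\varepsilon'/k$. Symmetrically, $\underline G\le\inf_PJ_0(P)+C\varepsilon+C'_\varepsilon/k$.

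Comparison gives $\overline G=\underline G$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$ shows that $J_0(P)$ does not depend on $P$.

Since $\ell_0$ is arbitrary, the time marginals under the constant action $a_0$ are unique from every initial point. The conditioning argument of [24, Theorem 6.2.3] gives uniqueness of the path law. Finally, the change of measure with $\eta=\Pi\,\theta(\cdot,\cdot,a_0)$ and its inverse have densities determined by the state path. They put the uncontrolled laws in bijection with the laws under $a_0$. ∎

## Appendix E. Proof of Theorems 4.3 and 4.4

**Lemma E.1.** *Let $\sigma$ be constant, $\gamma=\gamma(t,\mu)$, and $f$ Lipschitz in $x$. In a play from $(t,\mu)$, let $N$ be the martingale part of $\bar\mu_r$. On an auxiliary space, take $X\sim\mu$ and an independent Brownian motion $B$. For almost every realization of the play, $\mu_r$ is the law of the solution of*
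$$X_r=X+\int_t^rf(r',X_{r'},\mu_{r'},q_{r'})\,dr'+\sigma(B_r-B_t)+N_r.$$

*Proof.* We have $d\langle N\rangle=\gamma\gamma^\top dr$. The martingale $M^\varphi-\int\mu_r(\nabla\varphi)\cdot dN_r$ has zero bracket and therefore vanishes.

Apply Itô's formula to $e^{-ik\cdot N_r}\mu_r(e^{ik\cdot x})$ for $k\in\mathbb Q^n$. All terms containing $dN$ or $\gamma$ cancel. By continuity in $k$ and Fourier inversion, the translate of $\mu_r$ by $-N_r$ almost surely solves the Fokker–Planck equation with diffusion matrix $\sigma\sigma^\top$ and drift $f(r,\cdot+N_r,\mu_r,q_r)$.

This drift is bounded and Lipschitz in $x$. The superposition result quoted in Appendix A and uniqueness for Lipschitz stochastic equations identify the solution. ∎

**Lemma E.2.** *Consider two games satisfying (H.1) and (H.2) that differ only in their drifts $f^1,f^2$, both Lipschitz in $x$. Let $\sigma,\gamma$ be constant and let $g$ be Lipschitz. For a $W_2$-optimal pair $X\sim\mu$, $Y\sim\nu$ and $z\in\mathbb R$, put $D=W_2(\mu,\nu)^2+z^2$ and*
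$$F^1(a)=\tilde{\mathbb E}\big[(X-Y)\cdot f^1(t,X,\mu,a)\big]+z\,\ell(t,\mu,a),$$
$$F^2(a)=\tilde{\mathbb E}\big[(X-Y)\cdot f^2(t,Y,\nu,a)\big]+z\,\ell(t,\nu,a),$$
*where $\tilde{\mathbb E}$ is expectation on the auxiliary space. Suppose that, with one constant $C$ for all such data and all $t$,*
$$\operatorname{val}F^1-\operatorname{val}F^2\le CD.\tag{E.1}$$
*Then the guaranteed values of the two games satisfy $\overline G_1\le\underline G_2$.*

*Proof.* Fix $t,\mu,\nu,z$ and a step $\tau\le T-t$. By (2.4), choose $Q_1\in\mathcal Q_1$ and $Q_2\in\mathcal Q_2$ with
$$\max_{Q_1}F^1=\operatorname{val}F^1,\qquad \min_{Q_2}F^2=\operatorname{val}F^2.$$
Take a $Q_1$-play $(\mu_r,q_r)$ of the first game that attains the supremum in (B.2) on $[t,t+\tau]$. Take a $Q_2$-play $(\nu_r,q_r')$ of the second game that attains the infimum in the symmetric inequality.

In both plays, $N$ is a Brownian motion with covariance $\gamma\gamma^\top$. Glue the two laws so that these processes coincide. Only the marginal laws of the two plays are used below, so no joint filtration is needed. With
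$$z'=z+\int_t^{t+\tau}\big[\ell(r,\mu_r,q_r)-\ell(r,\nu_r,q'_r)\big]dr,$$
we have
$$\overline G_1(t,\mu)-\underline G_2(t,\nu)+z\le\mathbb E\big[\overline G_1(t+\tau,\mu_{t+\tau})-\underline G_2(t+\tau,\nu_{t+\tau})+z'\big].\tag{E.2}$$

Represent the two plays by Lemma E.1, starting from $X$ and $Y$ and using the same $B$. Both noises cancel in $X_r-Y_r$.

We have $\mathbb E\tilde{\mathbb E}|X_r-X|^2\le C\tau$. The data are bounded and uniformly continuous on compact sets. With Lemma A.1, this shows that
$$\mathbb E\tilde{\mathbb E}\sup_a\Big(|f^1(r,X_r,\mu_r,a)-f^1(t,X,\mu,a)|^2+|\ell(r,\mu_r,a)-\ell(t,\mu,a)|^2\Big)$$
is bounded, and tends to $0$ with $\tau$ uniformly over $t$, $r\in[t,t+\tau]$, plays and $\mu\in K_R$. It is therefore at most $\varepsilon_\tau\Lambda(\mu)$, where $\tau\le\varepsilon_\tau\to0$. The same holds for the second play.

Let $D'=W_2(\mu_{t+\tau},\nu_{t+\tau})^2+z'^2$, which is at most $\tilde{\mathbb E}|X_{t+\tau}-Y_{t+\tau}|^2+z'^2$. Expanding the squares and using $2ab\le a^2+b^2$ gives
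$$\mathbb ED'\le D+2\,\mathbb E\int_t^{t+\tau}\big[F^1(q_r)-F^2(q_r')\big]dr+C\tau D+C\tau\varepsilon_\tau\big(\Lambda(\mu)+\Lambda(\nu)\big).$$
By (E.1), the integrand is at most $CD$. Put $\hat D=D+\varepsilon_\tau(\Lambda(\mu)+\Lambda(\nu))$, and let $\hat D'$ be the same quantity at time $t+\tau$. Lemma A.1 gives $\mathbb E\hat D'\le e^{2C_1\tau}\hat D$, with $C_1$ independent of $\tau$.

Since $g$ is Lipschitz, $g(\mu)-g(\nu)+z\le C_2D^{1/2}$. Backward induction with (E.2) and Jensen's inequality yields
$$\overline G_1(t,\mu)-\underline G_2(t,\nu)+z\le C_2e^{C_1(T-t)}\hat D^{1/2}$$
whenever $T-t$ is a multiple of $\tau$. Take $\nu=\mu$, $z=0$ and $\tau=(T-t)/k$, and let $k\to\infty$. ∎

**Reduction to Lipschitz costs.** By inf-convolution and Dini's theorem, $\ell$ and $g$ are limits of uniformly bounded Lipschitz functions, uniformly for $\mu$ in each $K_R$. By Lemma A.1, the costs converge uniformly over all plays from a given point. So the guaranteed values converge, and in both proofs below we may assume that $\ell$ and $g$ are Lipschitz.

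*Proof of Theorem 4.3.* Suppose first that $\theta$ is Lipschitz in $\mu$. With $f^1=f^2=f$ we have $\sup_a|F^1-F^2|\le CD$. Lemma E.2 gives $\overline G=\underline G$.

In general, approximate the components of $\theta$ by Lipschitz functions $\theta^j$ as above. The change of measure of Appendix D, with $\eta_r=(\theta^j-\theta)(r,\mu_r,q_r)$, turns each play for $\theta$ into a play for $\theta^j$ that is consistent with the same strategies. The converse holds as well.

By (D.1) and Lemma A.1, the difference of the costs tends to $0$, uniformly over plays from a given point. The guaranteed values for $\theta^j$ therefore converge to those for $\theta$, and $\overline G=\underline G$. Corollary 4.1 completes the proof. ∎

*Proof of Theorem 4.4.* We apply Lemma E.2 with $f^1=f+\lambda e$ and $f^2=f+\lambda'e$. Put
$$\Sigma=\max_{e\in\mathcal E}\tilde{\mathbb E}\big[(X-Y)\cdot e(X)\big]\in\big[0,W_2(\mu,\nu)\big].$$
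In each of the three games, a term that depends only on $e$ contributes its maximum to $\operatorname{val}$.

In $F^2$, replace $Y$ by $X$ in the arguments of $f$ and $e$, and replace $\nu$ by $\mu$ in $f_0$ and $\ell$. This changes $F^2$ by at most $CD$. The assumption on $f_1$ then gives
$$\operatorname{val}F^1-\operatorname{val}F^2\le CD+\big[\omega(W_1(\mu,\nu))-(\lambda'-\lambda)\big]\Sigma.$$
Choose $\delta>0$ with $\omega\le\lambda'-\lambda$ on $[0,\delta]$. The last term is nonpositive if $W_1(\mu,\nu)\le\delta$, and is at most $\|\omega\|_\infty D/\delta$ otherwise. So (E.1) holds, and
$$\underline G_\lambda\le\overline G_\lambda\le\underline G_{\lambda'}\qquad\text{for }\lambda<\lambda'.$$
With Theorem 4.1, this proves statement 1.

For fixed $\xi$, the open intervals $(\underline G_\lambda(\xi),\overline G_\lambda(\xi))$ are pairwise disjoint. Only countably many of them are nonempty, which proves statement 2.

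Finally, remove the exceptional levels for all points of a countable dense subset of $\Xi$. For every remaining $\lambda$, the function $\overline G_\lambda-\underline G_\lambda$ is nonnegative, u.s.c., and zero on a dense set. Its zero set is therefore a dense $G_\delta$. Statement 3 follows from Corollary 4.1. ∎
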